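\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\GFT}{\mathrm{GFT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\FBW}{\mathrm{FBW}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{The Trade-off Between Data and Efficiency\\ in Bilateral Trade with a Broker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajiaghayi, Peng, and Shin showed that a broker who prices from one sample per agent preserves a constant fraction of the first-best gains-from-trade (GFT), provided that the agents' distributions are identical or stochastically ordered. A fully informed profit-maximizing broker may preserve almost nothing. They asked for the exact trade-off between efficiency and the number $n$ of samples.

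We determine this trade-off for a broker who maximizes empirical profit, using either posted prices or the empirical Myerson--Satterthwaite mechanism. For every $n\ge1600$, the worst-case fraction of the first-best GFT is exactly $\frac1{n+1}$ with identical distributions and $n$ pooled samples. It is exactly $\frac1{n+1}-\binom{2n+1}{n}^{-1}$ when the buyer's distribution dominates the seller's and there are $n$ samples per side. We obtain the corresponding exact ratios for social welfare.

In both settings, regularity of the two distributions changes the GFT ratio to $\Theta(n^{-3/4})$ for posted prices and to $\Theta(n^{-2/3})$ for the Myerson--Satterthwaite mechanism. Monotone hazard rates make it $\Theta(1)$. Finally, if an empirically optimal mechanism may be extended to unsampled reports in any monotone way, with deficits allowed, then the best GFT ratio for general distributions in these settings is $\Theta(1/\log n)$.
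\end{abstract}

\section{Introduction}

In bilateral trade, a seller holds one item, a buyer wants it, and each knows only his own valuation. Myerson and Satterthwaite~\cite{MS83} showed that full efficiency is in general incompatible with incentives, voluntary participation, and budget balance. They also described the mechanism chosen by a \emph{broker} who stands between the agents and maximizes her own profit. This is a natural model of an online marketplace, and it raises the question of how much efficiency survives such an intermediary.

The answer depends on what the broker knows. If she knows the distributions, the gains-from-trade can be an arbitrarily small fraction of the first best, even for symmetric agents~\cite{HHPS25}. If she has one sample per agent and posts the samples as prices, Hajiaghayi, Peng, and Shin~\cite{HPS26} showed that a constant fraction survives. The fraction is $7/24$ for symmetric agents, and at least about $0.1254$ when the buyer's distribution stochastically dominates the seller's. Their paper closes by asking for the exact trade-off between efficiency and the number of samples held by a strategic broker.

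To make the question precise, one must say how the broker uses her data. As in~\cite{DMSWW25}, we let her maximize profit on the empirical distributions. We consider a broker restricted to posted prices and a broker who runs the optimal mechanism. At the smallest sample sizes, both reduce to the mechanisms of~\cite{HPS26}. Table~\ref{tab:results} gives their worst-case ratios, where the worst instance may depend on $n$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|l|c|c||c|}
\hline
 & & \multicolumn{2}{c||}{Symmetric} & Stochastic dominance\\
\cline{3-5}
Distributions & Broker & GFT & SW & GFT and SW\\
\hline
General & either & $\frac1{n+1}$ & $\frac{n+2}{2n+2}$ & $\frac1{n+1}-\binom{2n+1}{n}^{-1}$\\
\hline
Regular & posted prices & $\Theta(n^{-3/4})$ & $\frac12+\Theta(n^{-3/4})$ & $\Theta(n^{-3/4})$\\
\hline
Regular & optimal mechanism & $\Theta(n^{-2/3})$ & $\frac12+\Theta(n^{-2/3})$ & $\Theta(n^{-2/3})$\\
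\hline
MHR & either & $\Theta(1)$ & $\Theta(1)$ & $\Theta(1)$\\
\hline
\end{tabular}
\caption{Worst-case fraction of the first best with $n$ samples. The first row is exact for $n\ge1600$ and correct up to an absolute constant factor for smaller $n$. Its symmetric social welfare (SW) entry is exact for every $n\ge2$.}
\label{tab:results}
\end{table}

The polynomial decay comes from an interaction between the two sides of the market. One unusually cheap seller sample persuades the broker to offer a price that almost no seller accepts. Meanwhile, most of the first best may come from buyers whose valuations are too rare to appear in her data. They would pay any price she considers, but she has no item to sell them. Our lower bounds show that this is the worst that can happen. Regularity limits how often the broker overfits in this way, and the fractional exponents measure by how much.

We also ask whether the loss can be avoided by treating unsampled reports more generously, which costs no empirical profit. This helps only partly (Theorem~\ref{thm:extra}). Among all brokers who maximize empirical profit over monotone trade regions, the best GFT ratio is $\Theta(1/\log n)$. A broker who matches the empirical profit of posted prices and never loses money on a trade cannot beat $2/(n+1)$.

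Two further results complete the picture. The single-sample lower bounds of~\cite{HPS26} under stochastic dominance are tight, which closes both efficiency gaps left there (Proposition~\ref{prop:one}). For social welfare, dominance can be dropped: if a broker who sees no profit posts her lowest seller sample to both agents, the ratio is exactly $1/(n+1)$ for $n\ge1600$ (Theorem~\ref{thm:free}).

Section~\ref{sec:rel} discusses earlier work, Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} contains the results. Proofs not given there are in the appendices.

\section{Related Work}\label{sec:rel}

Following~\cite{MS83}, a long line of work approximates the first best with a benevolent designer, for example~\cite{McA08,DMSW22}. Sample-based versions appear in~\cite{BGG20,DFLLR21,KPV22,CW23}, and Shi, Liu, and Wan~\cite{SLW26} study the sample complexity of the second best. There the samples are used to increase efficiency. Work on learning the broker's optimal mechanism~\cite{DDFS25,BDFL26} measures her profit instead. Efficiency under a broker is the subject of~\cite{HHPS25,HPS26}. To our knowledge, no bounds were known between these two extremes of information.

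The closest work in technique is that of Deng, Mao, Sivan, Wang, and Wu~\cite{DMSWW25}, in which the buyer or the seller sets an empirically optimal price. They observe that the true \emph{welfare} of such a price can be bounded below through its empirical \emph{revenue}. Lemma~\ref{lem:inner} applies this idea to a two-sided mechanism. Splitting the market at a median goes back to McAfee~\cite{McA08}, and the harmonic-sum comparison of revenue with total value is familiar from digital goods auctions~\cite{GHW01}.

It is well known that empirical revenue maximization overfits extreme samples~\cite{DRY10,CR14}, and that an extra sample can lower its revenue~\cite{BGMM18}. We quantify what overfitting costs the traders. Our main probabilistic tool is a theorem of Daniels~\cite{Dan45}. The balance between drift and noise in Section~\ref{sec:reg} is in the spirit of cube-root asymptotics~\cite{KP90}.

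\section{Model}\label{sec:model}

\paragraph{Bilateral trade with a broker}
The buyer's valuation $v\sim F$ and the seller's valuation $c\sim G$ are independent. As in~\cite{HPS26}, both distributions are bounded, absolutely continuous, and supported on $[0,\infty)$. We write $w(x)=1-F(x)$, and $Q_F,Q_G$ for the quantile functions.

In the \emph{symmetric setting}, $F=G$, and the broker uses one pool of $n\ge2$ samples as her data on both agents. In the \emph{stochastic dominance setting}, $F(x)\le G(x)$ for all $x$, and she has $n\ge1$ samples from each distribution. All draws are independent of each other and of $(v,c)$. The buyer samples are $v_1>\dots>v_n$ and the seller samples are $c_1<\dots<c_n$. Let $\hat w(x)$ be the fraction of the $v_i$ that are at least $x$, and $\hat G(x)$ the fraction of the $c_j$ that are at most $x$.

\paragraph{Desiderata}
A set $S\subseteq\mathbb R^2$ of pairs $(v,c)$ is \emph{monotone} if it is closed under raising $v$ and lowering $c$. A broker maps her samples to a monotone trade region $S$. When $(v,c)\in S$, the buyer pays $\inf\{v':(v',c)\in S\}$ and the seller receives $\sup\{c':(v,c')\in S\}$. This mechanism is dominant-strategy incentive compatible and ex-post individually rational. Its \emph{empirical profit} is its average profit on the $n^2$ pairs $(v_i,c_j)$. The best empirical profit of posted prices is
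\[
\Pi=\max_{p,q}\,(p-q)\,\hat w(p)\,\hat G(q).
\]
We call a broker \emph{rational} if she always has $S\subseteq\{v\ge c\}$ and empirical profit at least $\Pi$.

\paragraph{The two brokers}
The \emph{posted-price} (PP) broker posts a pair $(p,q)$ attaining $\Pi$ if $v_1>c_1$, and does not trade otherwise.

The \emph{Myerson--Satterthwaite} (MS) broker runs the optimal mechanism for the empirical distributions, rounding the buyer's report down and the seller's report up to a sample. Explicitly, let $a_i$ be the slope on $[i-1,i]$ of the least concave majorant of the origin and the points $(i,iv_i)$. Let $b_j$ be the corresponding slope of the greatest convex minorant of the origin and the points $(j,jc_j)$. Then $S$ is the union of the quadrants $\{v\ge v_i,\ c\le c_j\}$ with $a_i>b_j$. By the standard ironed virtual value argument (\cite{MS83}; see~\cite{Elk07} for finite supports), this maximizes empirical profit among all incentive-compatible, interim individually rational mechanisms. Since $a_i\le v_i$ and $b_j\ge c_j$, the MS broker, like the PP broker, is rational.

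For any broker, let $\hat q=\sup\{c:(v,c)\in S\text{ for some }v\}$, with $\sup\emptyset=-\infty$. Define
\begin{equation}\label{eq:V}
V(q)=\max_p\,\hat w(p)(p-q)^+\quad\text{for PP},\qquad V(q)=(v_1-q)^+\quad\text{for MS}.
\end{equation}
Both brokers have $S=\emptyset$ when $v_1<c_1$. When $v_1>c_1$, the following hold almost surely.
\begin{itemize}
\item[(P1)] $\hat q$ is the unique maximizer of $\hat G(q)V(q)$. It is a seller sample, and $c_1\le\hat q<v_1$.
\item[(P2)] $S$ contains $\{v\ge v_1,\ c\le\hat q\}$.
\end{itemize}
For MS, this is because $a_1=v_1$ is the largest of the $a_i$, and the last $j$ with $b_j<v_1$ maximizes $j(v_1-c_j)$. Ties have probability zero by absolute continuity. The mechanisms of~\cite{HPS26} are the case $n=2$ of the symmetric setting and the case $n=1$ of the dominance setting.

\paragraph{Metrics and benchmarks}
With expectations also taken over the samples, let
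\begin{align*}
\GFT&=\E[(v-c)\one\{(v,c)\in S\}], & \SW&=\E[c]+\GFT,\\
\FB&=\E[(v-c)^+]=\int_0^\infty G(x)w(x)\,dx, & \FBW&=\E[c]+\FB.
\end{align*}
A broker's \emph{GFT ratio} on a class of instances is the infimum of $\GFT/\FB$ over the class. Her \emph{SW ratio} is defined in the same way. If $\GFT\ge g\cdot\FB$ with $g\le1$, then $\SW\ge g\cdot\FBW$. In the symmetric setting $\FB\le\E[c]$, so there we even have $\SW\ge\frac{1+g}2\FBW$. Constants in asymptotic notation are absolute.

\paragraph{Distribution types}
An instance is \emph{regular} if $(1-t)Q_F(t)$ is concave and $tQ_G(t)$ is convex on $(0,1)$. These conditions say that the virtual value and the virtual cost are nondecreasing. An instance has \emph{monotone hazard rates} (MHR) if $1-F$ and $G$ are log-concave. In the symmetric setting, the one distribution must satisfy both the buyer's and the seller's condition.

\section{Main Results}\label{sec:main}

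Fix $m$ with $F(m)\le\frac12\le G(m)$. Reflecting the value axis and exchanging the agents preserves this condition, both settings, both brokers, rationality, regularity, and MHR. Every estimate for levels $x\ge m$ therefore has a mirror image for $x\le m$. Put
\[
\phi(t)=\frac{nt^2}{1+nt},\qquad
B=\int_m^\infty w\,dx+\int_0^mG\,dx,\qquad
\Phi=\int_m^\infty\phi(w)\,dx+\int_0^m\phi(G)\,dx,
\]
and note that $B\ge\FB$.

For a rational broker, $\GFT=\int\Pr[(v,c)\in S,\ c<x<v]\,dx$. We split this integral according to whether the level $x$ lies in the sampled range $[c_1,v_1]$, which is empty if $v_1<c_1$:
\[
T(x)=\Pr\big[(v,c)\in S,\ c<x<v,\ x\notin[c_1,v_1]\big],\qquad \Out=\int T(x)\,dx,\qquad \In=\GFT-\Out.
\]
We will show that $\Out$ supplies the claimed ratio up to an error $O(\Phi/n)$, and that $\In=\Omega(\Phi/\log n)$ pays for the error. We use the following classical result.

\begin{lemma}[Daniels~\cite{Dan45}]\label{lem:dan}
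Let $N(t)$ count how many of $\ell\ge1$ independent uniform points of $[0,1]$ lie in $[0,t]$. Then $\Pr[\sup_{0<t\le1}N(t)/(\ell t)\le\lambda]=1-1/\lambda$ for every $\lambda\ge1$.
\end{lemma}

Let $H_n=\sum_{i\le n}1/i$ and $\kappa=\frac{\max(n-1,1)}{48(n+2)}\ge\frac1{192}$.

\begin{lemma}\label{lem:inner}
Every rational broker satisfies
\[
\text{\rm(a)}\ \ \In\ge\kappa\,(x-m)\,\phi(w(x))\ \text{ for all }x\ge m,\qquad\quad
\text{\rm(b)}\ \ \In\ge\frac{\kappa}{H_n}\int_m^\infty\phi(w(x))\,dx.
\]
With separate samples for the two agents, this requires only $G(m)\ge\frac12$, and no dominance.
\end{lemma}

\begin{proof}
Let $\Lambda_b=\sup_y\hat w(y)/w(y)$ and $\Lambda_s=\sup_y\hat G(y)/G(y)$, over $y$ with positive denominators. The sections of a monotone set are half-lines. Replacing one marginal at a time, we see that its empirical probability is at most $\Lambda_b\Lambda_s$ times its true probability. Apply this to $S\cap\{c<x<v\}$ and integrate over $x\in[c_1,v_1]$. The empirical integral is the empirical GFT. By individual rationality it is at least the empirical profit, and hence at least $\Pi$. Thus
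\[
\In\ge\E\Big[\frac{\Pi}{\Lambda_b\Lambda_s}\Big].
\]
We have $\Pi\ge(x-m)\hat w(x)\hat G(m)$ for every $x$. Taking $x=v_i$, dividing by $i$, and summing over those $i$ with $v_i\ge m$ gives $H_n\Pi\ge\hat G(m)\int_m^\infty\hat w(x)\,dx$. Both claims therefore follow from
\begin{equation}\label{eq:key}
\E\Big[\frac{\hat w(x)\hat G(m)}{\Lambda_b\Lambda_s}\Big]\ge\kappa\,\phi(w(x))\qquad(x\ge m).
\end{equation}

The numerator is the average of $\one\{v'\ge x,\ c'\le m\}$ over the $n^2$ pairs of unsorted samples $(v',c')$. Fix a pair of distinct draws, so that $W=w(v')$ and $U=G(c')$ are independent and uniform. Let $\Lambda_b',\Lambda_s'\ge1$ be the suprema above for the empirical distributions of the remaining samples, or $1$ if none remain. They are independent of $(W,U)$.

Suppose that $v'\ge x$ and $c'\le m$. The draw $v'$ contributes at most $1/(nW)$ to $\hat w(y)/w(y)$. With separate samples, the other draws contribute at most $\Lambda_b'$. In the symmetric setting, $w(c')\ge\frac12$, so they contribute at most $\frac2n+\frac{n-2}n\Lambda_b'\le\Lambda_b'$. The same reasoning applies to the seller, so
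\[
\Lambda_b\le\Big(1+\frac1{nW}\Big)\Lambda_b',\qquad \Lambda_s\le\Big(1+\frac1{nU}\Big)\Lambda_s'.
\]
By Lemma~\ref{lem:dan}, the variables $1/\Lambda_b'$ and $1/\Lambda_s'$ are both uniform on $[0,1]$ or both equal to $1$. Two uniform variables have covariance at least $-\frac1{12}$, so $\E[1/(\Lambda_b'\Lambda_s')]\ge\frac16$. By concavity, $\int_0^z\frac{nt}{1+nt}\,dt\ge\phi(z)/2$. The term of the fixed pair is therefore at least
\[
\frac16\cdot\frac{\phi(w(x))}2\cdot\frac{\phi(1/2)}2=\frac{n}{48(n+2)}\,\phi(w(x)).
\]
The fraction of pairs consisting of distinct draws is $1$ with separate samples and $(n-1)/n$ with pooled samples. This proves~\eqref{eq:key}.
\end{proof}

Now define
\[
\rho_n=\frac1{n+1}\ \text{ (symmetric setting)},\qquad
\rho_n=\frac1{n+1}-\binom{2n+1}{n}^{-1}\ \text{ (dominance setting)}.
\]
In both cases $\frac1{3(n+1)}\le\rho_n\le\frac1{n+1}$.

\begin{lemma}\label{lem:outer}
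The PP and MS brokers satisfy $T(x)\ge\rho_nw(x)-\frac2n\phi(w(x))$ for all $x\ge m$.
\end{lemma}

\begin{proof}
By (P1), (P2), and the independence of $v$,
\begin{equation}\label{eq:T}
T(x)\ge w(x)\Pr[c\le\hat q,\ v_1<x]\ge w(x)\Pr[c\le c_1<v_1<x].
\end{equation}
We claim that $\Pr[c\le c_1<v_1]\ge\rho_n$. In the symmetric setting this is clear. In the dominance setting, replacing $F$ by $G$ can only lower the probability. When $F=G$, it equals $\Pr[c\le c_1]$ minus the probability that the $n$ seller samples are the largest of $2n+1$ exchangeable draws. This difference is $\rho_n$.

A union bound over the buyer samples gives
\begin{equation}\label{eq:union}
\Pr[c\le c_1,\ v_1\ge x]\le n\cdot w(x)\cdot\tfrac1n=w(x),
\end{equation}
because $c$ must lie below $n-1$ seller samples that are independent of the chosen buyer sample. Hence $T\ge w(\rho_n-w)^+=\rho_nw-w\min(w,\rho_n)$. Finally, $\min(w,\rho_n)\le\min(w,1/n)\le2w/(1+nw)$.
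\end{proof}

\begin{lemma}\label{lem:lower}
In either setting, the PP and MS brokers satisfy $\GFT\ge\rho_n\FB$ for $n\ge1600$, and $\GFT\ge\rho_n\FB/768$ for every $n$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:inner}(b) and~\ref{lem:outer}, with their mirror images, give
\begin{equation}\label{eq:both}
\In\ge\frac{\kappa}{2H_n}\Phi,\qquad \Out\ge\rho_nB-\frac2n\Phi.
\end{equation}
Let $\theta=\min(1,n\kappa/(4H_n))\ge1/768$. Since $\Out\ge0$, we have $\GFT\ge\In+\theta\,\Out\ge\theta\rho_nB\ge\theta\rho_n\FB$. Moreover, $n\kappa/(4H_n)\ge(n-3)/(192H_n)$. The right side increases with $n$, and it exceeds $1$ at $n=1600$ because $H_{1600}<8$.
\end{proof}

\subsection{Symmetric Setting}

\begin{theorem}\label{thm:sym}
In the symmetric setting, the PP and MS brokers satisfy $\GFT\ge\frac1{n+1}\FB$ for every $n\ge1600$, and $\SW\ge\frac{n+2}{2n+2}\FBW$ for every $n\ge2$.
\end{theorem}

\begin{proof}
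The first claim is Lemma~\ref{lem:lower}. For the second, let $M=n+2$. Trade occurs whenever $v$ is the largest and $c$ the smallest of all $M$ draws. Writing $w=w(x)$ and using $1-(1-w)^M\ge Mw-\binom M2w^2$ and $w^M\le w^2$, we get
\[
\Pr[(v,c)\in S,\ c<x<v]\ge\frac{1-(1-w)^M-w^M}{M(M-1)}\ge\frac{w}{M-1}-\frac{Mw^2}{2(M-1)}.
\]
Adding $w$ and integrating gives $\SW\ge\frac{M}{2(M-1)}\int_0^\infty(2w-w^2)\,dx=\frac{n+2}{2n+2}\FBW$.
\end{proof}

The matching instances have a heavy lower tail that the broker sees and a far more valuable upper tail that she does not see.

\begin{definition}\label{def:hard}
For $\alpha\ge1$, $0<\eta<\frac12$, and $t\in[0,1]$, let
\[
A(t)=\eta^{-\alpha}-(t+\eta)^{-\alpha},\qquad Z(t)=\frac{\eta}{1-t+\varepsilon},
\]
where $\varepsilon>0$ is chosen so that $\int_0^1Z=\eta^{-\alpha-1}$. The instance $I_{\alpha,\eta}$ has $Q_F=A+Z$. It has $G=F$ in the symmetric setting and $Q_G=A$ in the dominance setting.
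\end{definition}

Let $U_1<\dots<U_n$ and $Y_1>\dots>Y_n$ be the quantiles of the seller and buyer samples. In the \emph{limit experiment}, the broker is run on samples in which quantile $t$ has value $-t^{-\alpha}$. Let $\hat u$ be the quantile of $\hat q$, with $\hat u=0$ if $S=\emptyset$, and let $\gamma_\alpha$ be the expectation of $\hat u$ in this experiment. Appendix~\ref{app:prelim} proves the following.

\begin{lemma}\label{lem:hard}
For any broker on $I_{\alpha,\eta}$, let $\gamma=\Pr[c\le\hat q]$. Then $\GFT/\FB\le\gamma+O(\eta)$. Also, $\SW/\FBW$ is at most $\frac{1+\gamma}2+O(\eta)$ in the symmetric setting and at most $\gamma+O(\eta)$ in the dominance setting. For the PP and MS brokers, $\gamma\to\gamma_\alpha$ as $\eta\to0$. The instances $I_{1,\eta}$ are regular.
\end{lemma}

\begin{theorem}\label{thm:symub}
In the symmetric setting, for every $n\ge2$, the PP and MS brokers have GFT ratio at most $\frac1{n+1}$ and SW ratio at most $\frac{n+2}{2n+2}$.
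\end{theorem}

\begin{proof}
Fix quantiles with $Y_1>U_1$ in the limit experiment. The objective in (P1) is at least $(U_1^{-\alpha}-Y_1^{-\alpha})/n^2$ at $q=c_1$. Since all values are negative, it is at most $U_2^{-\alpha}$ at every other seller sample. Thus $\hat u=U_1$ for large $\alpha$. By bounded convergence, in either setting,
\begin{equation}\label{eq:limit}
\lim_{\alpha\to\infty}\gamma_\alpha=\E[U_1\one\{U_1<Y_1\}]=\rho_n,
\end{equation}
where the last equality was computed in Lemma~\ref{lem:outer}. Now apply Lemma~\ref{lem:hard}.
\end{proof}

At $n=2$, the SW ratio is the constant $2/3$ of~\cite{HPS26}. It decreases with every further sample.

\subsection{Stochastic Dominance Setting}

\begin{theorem}\label{thm:dom}
In the dominance setting, for $n\ge1600$, the GFT and SW ratios of the PP and MS brokers all equal
\[
\frac1{n+1}-\binom{2n+1}{n}^{-1}.
\]
For every $n\ge1$, they lie between $\rho_n/768$ and $\rho_n$.
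\end{theorem}

\begin{proof}
Lemma~\ref{lem:lower} gives the lower bounds. Lemma~\ref{lem:hard} and~\eqref{eq:limit} give the upper bounds.
\end{proof}

Some restriction on $n$ is necessary, since $\rho_1=1/6$ is not the answer for $n=1$. Let
\[
J(f,g)=\tfrac14g^2(1-f)^2+\tfrac16f^3(1-f)+\tfrac16g(1-g)^3.
\]
For $n=1$ under dominance, it is proved in~\cite{HPS26} that $\GFT\ge\int J(F(x),G(x))\,dx$. Hence the two infima below are lower bounds on the ratios. They are evaluated numerically there as about $0.1254$ and $0.1321$, against upper bounds of $7/48$ and $1/6$.

\begin{proposition}\label{prop:one}
In the dominance setting with $n=1$, the GFT and SW ratios of the PP and MS brokers are exactly
\[
\inf_{0<f\le g<1}\frac{J(f,g)}{g(1-f)}\qquad\text{and}\qquad\inf_{0<f\le g<1}\frac{1-g+J(f,g)}{1-fg}.
\]
\end{proposition}

Without dominance, the samples may show no profitable trade. The broker then loses no empirical profit by posting one price to both agents, and for welfare this is enough.

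\begin{theorem}\label{thm:free}
Give the PP or MS broker $n\ge1600$ samples from each distribution, and let her post $c_1$ to both agents when $v_1<c_1$. Over all pairs $F,G$, with no dominance assumption, her SW ratio is exactly $1/(n+1)$.
\end{theorem}

Both proofs are in Appendix~\ref{app:omitted}.

\subsection{Regular and MHR Distributions}\label{sec:reg}

Let $d=Q_F(3/4)-m>0$. Since $\phi(1/4)\ge1/20$, Lemma~\ref{lem:inner}(a) shows that every rational broker has
\begin{equation}\label{eq:d}
d=O(\GFT).
\end{equation}

\begin{theorem}\label{thm:mhr}
In either setting, every rational broker has $\GFT=\Omega(\FB)$ on MHR instances, uniformly in $n$.
\end{theorem}

\begin{proof}
We have $w(m)\ge\frac12$ and $w(m+d)=\frac14$. Log-concavity gives $w(m+d+y)\le\frac14 2^{-y/d}$ for $y\ge0$. Hence $\int_m^\infty w\le2d=O(\GFT)$. With the mirror image, $\FB\le B=O(\GFT)$.
\end{proof}

Regular instances lie strictly between the general and MHR cases, and they separate the two brokers.

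\begin{theorem}\label{thm:reg}
Let $r_n=n^{-3/4}$ for the PP broker and $r_n=n^{-2/3}$ for the MS broker. On regular instances, the GFT ratio is $\Theta(r_n)$ in both settings. The SW ratio is $\frac12+\Theta(r_n)$ in the symmetric setting and $\Theta(r_n)$ in the dominance setting.
\end{theorem}

By Lemma~\ref{lem:lower}, we may assume that $n$ exceeds a large absolute constant. Let $k=2$ for PP and $k=1$ for MS, and set
\[
\delta=n^{-1/(k+2)},\qquad t_0=\delta^k,\qquad\text{so that}\qquad nt_0=\delta^{-2},\qquad r_n=t_0\delta.
\]
Write $Q=Q_G$, and let $N(t)$ count the seller quantiles in $[0,t]$. By (P1), whenever $S\ne\emptyset$, the quantile $\hat u=G(\hat q)$ maximizes $X(t)h(t)$, where
\[
X(t)=\frac{N(t)}{nt},\qquad h(t)=t\,V(Q(t)).
\]
The noise in $X(t)$ has order $(nt)^{-1/2}$. In the worst case, $h$ drifts downward by a relative amount of order $t^{1/k}$. The two effects balance at $t_0$, and the broker reaches this quantile with probability of order $\delta$. The next two lemmas make this precise.

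\begin{lemma}\label{lem:reglow}
On every regular instance of either setting, $\Pr[c\le\hat q]=\E[\hat u]=\Omega(r_n)$.
\end{lemma}

\begin{proof}
The function $s\mapsto s(p-Q(s))$ is concave. Consequently, if $t\le t_0$, $2t_0<\tau<1$, and $p\ge Q(\tau)$, then
\begin{equation}\label{eq:concave}
2t_0\,(p-Q(2t_0))\ge(1-2t_0/\tau)\;t\,(p-Q(t)).
\end{equation}
We first show that, except with probability $e^{-n^{\Omega(1)}}$,
\begin{equation}\label{eq:drift}
h(2t_0)>0\qquad\text{and}\qquad h(2t_0)\ge(1-4\delta)h(t)\ \text{ for all }t\le t_0.
\end{equation}
For MS, dominance gives $v_1\ge Q(1/2)$ except with probability at most $2^{-n}$. We then apply~\eqref{eq:concave} with $p=v_1$ and $\tau=1/2$.

For PP, dominance and a Chernoff bound give $\hat w(Q(\delta))\ge1-2\delta$ except with probability at most $e^{-n\delta/3}$. Take a price $p$ attaining $V(Q(t))$ and raise it to $\max(p,Q(\delta))$. This retains at least a $1-2\delta$ fraction of $\hat w(p)$. Applying~\eqref{eq:concave} with $\tau=\delta$ costs another factor of $1-2\delta$. In both cases $h(2t_0)>0$ because $Q$ is strictly increasing. This proves~\eqref{eq:drift}.

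By the central limit theorem, $\delta(N(t_0)-nt_0)$ and $\delta(N(2t_0)-N(t_0)-nt_0)$ converge jointly to independent standard normal variables. Their law does not depend on the instance. Hence the event
\[
X(t_0)\le1,\qquad X(2t_0)\ge1+7\delta
\]
has probability $\Omega(1)$. Given the two counts, the quantiles below $t_0$ are independent and uniform on $[0,t_0]$. By Lemma~\ref{lem:dan}, with conditional probability at least $\delta/(1+\delta)$, we also have $\sup_{t\le t_0}X(t)\le1+\delta$.

All of these events, including~\eqref{eq:drift}, hold together with probability $\Omega(\delta)-e^{-n^{\Omega(1)}}=\Omega(\delta)$. For $\delta<1/14$ we have $(1+7\delta)(1-4\delta)>1+\delta$. The events then imply $X(2t_0)h(2t_0)>X(t)h(t)$ for all $t\le t_0$, so $\hat u>t_0$. Thus $\E[\hat u]=\Omega(t_0\delta)$.
\end{proof}

\begin{lemma}\label{lem:regup}
In either setting, $\gamma_1=O(r_n)$.
\end{lemma}

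\begin{proof}
In the limit experiment with $\alpha=1$ we have $Q(t)=-1/t$. Let $y(s)$ be the fraction of buyer quantiles below $s$. By~\eqref{eq:V},
\[
h(t)=\max_{0<s\le1}(1-y(s))(1-t/s)^+\ \text{ for PP},\qquad h(t)=(1-t/Y_1)^+\ \text{ for MS}.
\]
In both cases $h$ is nonincreasing. Except with probability $e^{-n^{\Omega(1)}}$, we also have
\begin{equation}\label{eq:h}
h(t_0)\ge1-3\delta,\qquad h(t)\le1-t^{1/k}/4\ \text{ for all }t\ge t_0.
\end{equation}
For MS this follows from $Y_1\ge\frac12$. For PP, Chernoff bounds at $\delta,2\delta,4\delta,\dots$ give $y(\delta)\le2\delta$ and $y(s)\ge s/4$ on $[\delta,1]$. The choice $s=\delta$ gives the first inequality. For the second, $1-t/s\le1-\sqrt t$ when $s\le\sqrt t$, and $1-y(s)\le1-\sqrt t/4$ when $s>\sqrt t$.

As $t$ decreases from $1$, the process $X(t)$ is a martingale for $\mathcal F_t=\sigma(N(s):s\ge t)$, with $X(1)=1$. Let $D(t)=\sup_{s\ge t}|X(s)-1|$. Doob's inequality and the binomial moments give
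\[
\E[D(t)]\le2/\sqrt{nt},\qquad \E[D(t_0)^4]=O(\delta^4).
\]
Since $h$ is nonincreasing, $\hat u>t$ implies the event $\mathcal E_t=\{\sup_{s\le t}X(s)\le\sup_{s\ge t}X(s)\}$. Lemma~\ref{lem:dan}, applied to the points below $t$, gives
\begin{equation}\label{eq:E}
\Pr[\mathcal E_t\mid\mathcal F_t]\le1-\frac{X(t)}{\sup_{s\ge t}X(s)}\le2D(t).
\end{equation}
The first bound is trivial if $N(t)=0$, and the second uses $\sup_{s\ge t}X(s)\ge1$. Therefore
\[
\E[\min(\hat u,t_0)]\le\int_0^{t_0}\frac{4\,dt}{\sqrt{nt}}=8t_0\delta.
\]

Write $D=D(t_0)$. If~\eqref{eq:h} holds and $\hat u>t_0$, then
\[
(1+D)(1-\hat u^{1/k}/4)\ge X(\hat u)h(\hat u)\ge X(t_0)h(t_0)\ge1-D-3\delta,
\]
so $\hat u\le(8D+12\delta)^k$. Since $D$ is $\mathcal F_{t_0}$-measurable,~\eqref{eq:E} yields
\[
\E[\hat u\,\one\{\hat u>t_0\}]\le\E[(8D+12\delta)^k\cdot2D]+e^{-n^{\Omega(1)}}=O(\delta^{k+1})=O(r_n).\qedhere
\]
\end{proof}

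\begin{proof}[Proof of Theorem~\ref{thm:reg}]
The upper bounds follow from Lemmas~\ref{lem:hard} and~\ref{lem:regup}.

For the lower bounds, $R(s)=s(Q_F(1-s)-m)$ is concave and nonnegative on $(0,\frac12]$. Hence $R(s)\le2R(1/4)=d/2$ for $s\le\frac14$. This says that $w(x)\le d/(2(x-m))$ for $x\ge m+d$. Together with~\eqref{eq:d}, it gives
\[
\int_m^\infty w\,\one\{w\ge n^{-2}\}\,dx\le d(1+\ln n)=O(\log n)\cdot\GFT.
\]
If $w(x)<n^{-2}$, then $\Pr[v_1\ge x]\le1/n$. By~\eqref{eq:T} and Lemma~\ref{lem:reglow},
\[
T(x)\ge w(x)\big(\E[\hat u]-1/n\big)=\Omega(r_n)\,w(x).
\]
Thus $\int_m^\infty w=O(1/r_n)\cdot\GFT$. With the mirror image, $\GFT=\Omega(r_n)\FB$. The SW bounds follow as noted in Section~\ref{sec:model}.
\end{proof}

\subsection{Other Treatments of Unsampled Reports}

Empirical profit does not determine a mechanism away from the samples, and rounding is only one way to extend it. Call a broker \emph{empirically optimal} if her region always maximizes empirical profit among all monotone regions.

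\begin{theorem}\label{thm:extra}
In either setting, for $n\ge2$ and general distributions:
\begin{enumerate}
\item[\rm(a)] Some empirically optimal broker has GFT ratio $\Omega(1/\log n)$.
\item[\rm(b)] Every empirically optimal broker has GFT ratio $O(1/\log n)$.
\item[\rm(c)] Every rational broker who never pays the seller more than she charges the buyer has GFT ratio at most $2/(n+1)$.
\end{enumerate}
In the dominance setting, the same three statements hold for the SW ratio.
\end{theorem}

The proof is in Appendix~\ref{app:omitted}. The broker in (a) may run deficits, and we make no claim about her true expected profit. The PP broker never runs a deficit. For $n\ge1600$, her ratio is therefore within a factor of about two of the best possible in (c).

\section{Concluding Remarks}

For a broker who maximizes empirical profit, a constant GFT guarantee survives unlimited data under monotone hazard rates, but for the PP and MS brokers regularity alone does not suffice. Two quantitative questions remain. First, we know the GFT ratio only up to a constant factor for $3\le n<1600$ in the symmetric setting, and both ratios only up to a constant factor for $2\le n<1600$ under dominance. We conjecture that they equal $\rho_n$ throughout these ranges. Second, we have not identified the leading constants in Theorem~\ref{thm:reg}. It would also be interesting to study brokers who give up some empirical profit by discarding extreme samples, as in~\cite{DRY10,CR14}.

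\appendix

\section{Preliminaries for Upper-Bound Proofs}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
The functions $A$ and $Z$ are nonnegative, bounded, and smooth, with positive derivatives. Hence $I_{\alpha,\eta}$ is a valid instance, and $F\le G$. Let $L=\int_0^1Z$. Since $0\le A\le\eta L$, we have $L\le\E[v]\le(1+\eta)L$. Trade requires $c\le\hat q$, an event independent of $v$. Therefore
\[
\GFT\le\gamma\,\E[v]\le\gamma(1+\eta)L.
\]
In the dominance setting, $\E[c]\le\eta L$ and $\FBW\ge\FB\ge\E[v]-\E[c]=L$, which gives both bounds. In the symmetric setting, $\E[c]=\E[v]$. Since $A$ is increasing,
\[
\FB=\int_0^1(2t-1)(A+Z)\,dt\ge L-2\int_0^1(1-t)Z\,dt\ge L-2\eta,
\]
which again gives both bounds.

Now fix $\alpha$ and the sample quantiles. As $\eta\to0$, a sample with quantile $t\in(0,1)$, shifted by $-\eta^{-\alpha}$, converges to $-t^{-\alpha}$. The sign of $v_1-c_1$ and the index selected in (P1) are invariant under a common shift. In the limit experiment they are almost surely determined by finitely many strict inequalities. Thus $G(\hat q)$ eventually equals its value $\hat u$ in that experiment, and $\gamma\to\gamma_\alpha$ by bounded convergence.

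For smooth quantile functions, regularity says that $(1-t)^2Q_F'(t)$ is nonincreasing and $t^2Q_G'(t)$ is nondecreasing. When $\alpha=1$, we have $A'=(t+\eta)^{-2}$ and $Z'=\eta(1-t+\varepsilon)^{-2}$. Each has both properties, and so does their sum.
\end{proof}

\section{Omitted Proofs}\label{app:omitted}

\subsection{Proof of Proposition~\ref{prop:one}}

The lower bounds follow from the inequality of~\cite{HPS26} quoted before the proposition, by comparing integrands. The comparisons extend to the boundary of $\{0<f\le g<1\}$ by continuity.

For the upper bounds, fix $0<f\le g<1$ and take
\[
Q_F(t)=\eta t+\one\{t>f\},\qquad Q_G(t)=\eta t+\one\{t>g\}
\]
with $\eta$ small. These distributions are absolutely continuous, and $F\le G$. Call a value \emph{high} if it exceeds $1$, and \emph{low} otherwise. Within each class, values are ordered by their quantiles. Trade occurs when $c\le c_1<v_1\le v$. It gains $1+O(\eta)$ if $c$ is low and $v$ is high, and $O(\eta)$ otherwise. A trade of the first kind occurs in three disjoint ways:
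\begin{itemize}
\item $c_1$ is low and $v_1$ is high, with probability $\frac12g^2\cdot\frac12(1-f)^2$;
\item both samples are low, with probability $\frac16f^3(1-f)$;
\item both samples are high, with probability $\frac16g(1-g)^3$.
\end{itemize}
As $\eta\to0$, we get $\GFT\to J(f,g)$, $\FB\to g(1-f)$, and $\E[c]\to1-g$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

Let $\rho=1/(n+1)$ and choose $m$ with $G(m)=\frac12$. The modified broker is rational, and
\[
\SW=\In+\int_0^\infty(1-G+T)\,dx,\qquad \FBW=\int_0^\infty(1-G+Gw)\,dx.
\]
For $x<m$, we have $1-G\ge\frac12\ge\rho(1-G+Gw)$.

For $x\ge m$, trade occurs whenever $c\le c_1<x$ and $v_1<x<v$, regardless of the order of $v_1$ and $c_1$. The bound~\eqref{eq:union} does not use dominance, so
\[
T\ge w\big(\rho-\min(w,\rho)-(1-G)^n\big)\ge\rho w-\tfrac2n\phi(w)-\tfrac12(1-G).
\]
Hence $1-G+T\ge\rho(1-G+Gw)-\frac2n\phi(w)$. Since $\kappa/H_n\ge2/n$ for $n\ge1600$, Lemma~\ref{lem:inner}(b) covers the integral of the last term. Thus $\SW\ge\rho\,\FBW$.

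For the upper bound, use the dominance version of $I_{\alpha,\eta}$, and let $\eta\to0$ and then $\alpha\to\infty$. If $Y_1>U_1$, then eventually $\hat q=c_1$, as in Theorem~\ref{thm:symub}. If $Y_1<U_1$, then eventually $\hat q=c_1$ by the modification. So $\gamma\to\E[U_1]=\rho$, and Lemma~\ref{lem:hard} applies. \qed

\subsection{Proof of Theorem~\ref{thm:extra}}

\paragraph{Part (a)}
Add to the MS region the monotone sets $\{v>v_1\ge c\}$ and $\{v\ge c_1>c\}$. This adds no sample pair and changes no payment at a trading sample pair. The resulting broker is therefore empirically optimal and rational. Since $\Pr[c\le v_1]\ge\frac12$, for $x\ge m$ she has
\[
T(x)\ge w(x)\Pr[c\le v_1<x]\ge w(x)\big(\tfrac12-nw(x)\big).
\]
If $nw\le\frac14$, then $w\le4T$. Otherwise $w\le5\phi(w)$. With the mirror image, $B\le4\,\Out+5\Phi$. The first inequality of~\eqref{eq:both} holds for every rational broker, so $\FB\le B=O(H_n)\cdot\GFT$.

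\paragraph{Part (b)}
We may assume that $n$ is large. Let $\sigma=n^{-1/2}$. Take $w(x)=1/x$ on $[1,1/\sigma]$, and spread the remaining mass $\sigma$ uniformly on $[4/\sigma,5/\sigma]$. Let $G=F$ in the symmetric setting, and let $G$ be uniform on $[0,1]$ in the dominance setting. In both cases, $\E[v]$ and $\FB$ are $\Theta(\log n)$.

Apply Doob's maximal inequality to the martingale of Lemma~\ref{lem:regup}, formed from the uniform variables $w(v_i)$. Except with probability $16/(n\sigma)$, it gives $|\hat w(x)/w(x)-1|\le\frac14$ whenever $w(x)\ge\sigma$. On this event, the revenue $p\hat w(p)$ is at most $2$ for $p\le1/\sigma$ and at least $3$ at $p=4/\sigma$. Let $p^*>1/\sigma$ maximize it.

Suppose that, on this event, $S$ contains a pair with $v\le1/\sigma$ and $c\ge c_1$. Then the buyer's threshold against $c_1$ is at most $1/\sigma$. Replace $S$ by $S\cap\{v\ge p^*\}$. Against each $c_j$, the average buyer payment either is unchanged or becomes the maximum $p^*\hat w(p^*)$. Against $c_1$ it strictly increases. Each payment to the seller is either unchanged or removed, and these payments are nonnegative. This contradicts empirical optimality. Hence
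\[
\GFT\le\E[v\,\one\{v>1/\sigma\}]+\E[v]\Big(\frac1{n+1}+\frac{16}{\sqrt n}\Big)=O(1).
\]
In the dominance setting, we also have $\SW\le1+\GFT=O(1)$.

\paragraph{Part (c)}
Use $I_{\alpha,\eta}$ and fix the sample quantiles. Let $K$ be the number of buyer quantiles above $U_1$. Put $Y^*=Y_K$ if $K\ge1$, and $Y^*=1$ otherwise. We claim that
\begin{equation}\label{eq:c}
\limsup_{\alpha\to\infty}\ \limsup_{\eta\to0}\ G(\hat q)\le Y^*.
\end{equation}
This is trivial if $K=0$, so let $K\ge1$. In the iterated limit, $U_1^{\alpha}(v_i-c_j)^+$ tends to $1$ if $j=1$ and $i\le K$, and to $0$ otherwise. Posting $(v_K,c_1)$ shows that $U_1^\alpha\Pi\ge(K-o(1))/n^2$. If $(v_K,c_1)\notin S$, then $U_1^\alpha$ times the empirical GFT is at most $(K-1+o(1))/n^2$. This would contradict rationality, since empirical profit is at most empirical GFT.

So eventually $(v_K,c_1)\in S$. Every buyer with $v\ge v_K$ then trades with the seller $c_1$ and pays at most $v_K$. As the broker never loses money, the seller's threshold against such a buyer is also at most $v_K$. By monotonicity, $\hat q\le v_K$. Finally, $G(v_K)\to Y_K$ as $\eta\to0$, which proves~\eqref{eq:c}.

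In the symmetric setting $Y^*=U_2$, which has mean $2/(n+1)$. In the dominance setting,
\[
\E[Y^*]\le\E[U_1]+\int_0^1(1-s)^n\,ds=\frac2{n+1}.
\]
The reverse Fatou lemma, applied twice to~\eqref{eq:c}, and Lemma~\ref{lem:hard} complete the proof. \qed

\end{document}
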